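# The Query Complexity of Clustering under Bounded Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many distances must be evaluated to cluster $n$ points with expansion constant at most $\tau$. For fixed $\tau$, Ullah, Lang, Arora and Braverman give a streaming $k$-median algorithm with running time $O(n\log(k\log(n/k)))$. For integers $\tau\ge4$ and $2\le k\le n/10$, we show that every randomized algorithm with a bounded approximation ratio needs $\Omega(Q)$ distance queries, where

$$Q=\min\{\tau^{k-1},\ nm,\ n\tau^2(1+\log_\tau m)\},\qquad m=1+\frac{k}{1+\log_\tau n}.$$

We give an offline $O(1)$-approximation that uses $O(Q)$ queries when $k\le\tau^2$ or $n/k$ exceeds a fixed power of $\tau$, and $\tau^{O(1)}Q$ queries in all cases. For one-pass algorithms holding at most $n/10$ points, we prove a stronger lower bound. For fixed $\tau$ and $\eta>0$, it matches the running time above, including its $\log\log n$ term, whenever $k\ge(1+\eta)\log_\tau n$. When $k\le(1-\eta)\log_\tau n$, one pass and $O(n^{1-\eta}\log n)$ queries suffice.

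## 1 Introduction

In a general metric space, approximate $k$-median clustering takes $\Omega(nk)$ distance evaluations. Ullah et al. (2023) showed how to get around this barrier when approximate nearest neighbour (ANN) search is fast. Their main application is to point sets of constant expansion, in which doubling the radius of a ball multiplies its size by at most a constant $\tau$. There they obtain a streaming algorithm with running time $O(n\log(k\log(n/k)))$, using a search structure whose query bound carries a factor $\tau^{12}$.

They also observe that $n$ oracle calls are necessary, since one outlier can change the optimal clustering. However, a lone outlier forces the expansion constant to be about $n$, so this argument does not cover their main application. We therefore ask: *"Under bounded expansion, must a clustering algorithm look at every point?"* And if so, *"must it pay for a full nearest neighbour search at each point?"*

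Both answers depend on the quantity $\log_\tau n$. This is the number of centers needed to isolate a single important point without violating the expansion bound. Our contributions are as follows, with the parameter ranges given in Section 1.2.

1. We prove an offline lower bound in all three parameters $n,k,\tau$. It holds for every approximation ratio.
2. We give a matching offline algorithm. The bounds agree up to an absolute constant unless $k>\tau^2$ and $n/k\le\tau^{O(1)}$, in which case they agree up to a factor $\tau^{O(1)}$.
3. For fixed $\tau$, we show that the running time of Ullah et al. cannot be improved in one pass once $k\ge(1+\eta)\log_\tau n$. At $k=2\lceil\log_\tau n\rceil$, one pass needs $\Omega(n\log\log n)$ queries, while $O(n)$ suffice offline.
4. We show that a uniform sample of $O(\tau^{k-1})$ points gives a multiplicative approximation, however large $n$ is.

### 1.1 Prior Work

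The $\Omega(nk)$ bound for general metrics is due to Guha et al. (2000) and Mettu and Plaxton (2004). It does not apply under bounded expansion. The expansion constant was introduced by Karger and Ruhl (2002) for nearest neighbour search, and it governs the analysis of cover trees (Beygelzimer et al., 2006). In doubling metrics, a single ANN query can require $2^{\Omega(\dim)}\log n$ distance evaluations (Krauthgamer and Lee, 2004; see also Har-Peled and Mendel, 2006). Our hard instances use the familiar idea of locating a point in a tree. Search lower bounds do not transfer directly, though, because a clustering algorithm need not assign every point to a center.

Doubling metrics admit near-linear time approximation schemes (Cohen-Addad et al., 2021), recently extended by Driemel et al. (2026). Sublinear bounds are impossible there, even for two centers on a line (Huang et al., 2023). Uniform sampling is known to give multiplicative guarantees if all optimal clusters are assumed to be large (Meyerson et al., 2004; Huang et al., 2023). We use the same transfer of costs from a sample to a large cluster, but assume nothing about cluster sizes.

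Two of our subroutines adapt earlier ideas. Algorithm 1 is a form of the sampling search of Karger and Ruhl, with random-order pruning as in Kerber and Nigmetov (2019). Algorithm 2 follows the two-stage sampling scheme of Indyk (1999). We are not aware of earlier lower bounds or sublinear algorithms for $k$-median in terms of the expansion constant.

### 1.2 Overview of results

Throughout, $\tau\ge4$ and $2\le k\le n/10$ are integers, and the input has $n$ points and expansion at most $\tau$. Algorithms may be randomized and must succeed with probability at least $2/3$. Hidden constants are absolute unless we say that $\tau$ or $\eta$ is fixed. Put

$$h=\log_\tau n,\quad m=1+\frac{k}{1+h},\quad \Phi(x)=\min\{x,\ \tau^2(1+\log_\tau x)\},\quad Q=\min\{\tau^{k-1},\ n\Phi(m)\}.$$

**Theorem 1** (Lower bound). *For every $\lambda\ge1$, finding $k$ centers of cost at most $\lambda\,\mathsf{OPT}$ requires $\Omega(Q)$ distance queries. If $\tau^{k-1}\ge n$, the same bound holds when $n/10$ centers are allowed, and for finding a $\frac12$-coreset of at most $n/10$ input points.*

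**Theorem 2** (Upper bound). *There are an absolute constant $c_0$ and an offline algorithm that finds at most $k$ centers of cost $O(\mathsf{OPT})$. It uses $O(Q)$ distance queries if $k\le\tau^2$ or $n\ge\tau^{c_0}k$, and $\tau^{O(1)}Q$ queries in all cases.*

Theorem 2 counts queries only. The lower bounds also apply to running time, for any algorithm whose ANN structure accesses the points through distance evaluations.

**Theorem 3** (Streaming). *Let $k'=k-\lceil h\rceil\ge1$ and $\lambda\ge1$. A one-pass algorithm that holds at most $n/10$ points, and outputs either a set of cost at most $\lambda\,\mathsf{OPT}$ or a $\frac12$-coreset, requires $\Omega(n\Phi(k'))$ distance queries.*

**Theorem 4** (Uniform sampling). *Let $O$ be an optimal solution.*

*(a) With probability at least $0.98$, a uniform sample $T$ of size $1500\,\tau^{k-1}$ satisfies $\mathsf{COST}(T,O)\le100\,\mathsf{OPT}$ and, for every nonempty $C\subseteq P$,*
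$$\mathsf{COST}(P,C)\le406\,\mathsf{OPT}+4\,\mathsf{COST}(T,C).$$

*(b) For $0<\epsilon,\delta<1$, a uniform sample of size at least $15\tau^k\epsilon^{-2}\ln(2n^k/\delta)$ is an $\epsilon$-coreset with probability at least $1-\delta$.*

**Applications.** Table 1 specializes these results to fixed $\tau$. The one-pass upper bound in its first row comes from storing the sample of Theorem 4(a) and clustering it with Fact 1 below.

| Range of $k$ | Ullah et al. (2023) | Offline | One pass |
|---|---|---|---|
| $k\le(1-\eta)h$ | $O(n\log\log n)$ | $\Theta(\tau^{k-1})$ | $O(k\tau^{k-1})$ |
| $(1+\eta)h\le k\le\log^2n$ | $O(n\log\log n)$ | $\Theta(n\log(2+k/\log n))$ | $\Omega(n\log\log n)$ |
| $\log^2n\le k\le n/10$ | $O(n\log k)$ | $\Theta(n\log k)$ | $\Omega(n\log k)$ |

Table 1: Distance queries for an $O(1)$-approximation, for fixed $\tau\ge4$ and $\eta>0$.

## 2 Preliminaries and definitions

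The input is a metric space $(P,d)$ with $|P|=n$, and $B(p,r)$ denotes a closed ball. The algorithm knows $n,k,\tau$ and the names of the points. A *query* returns the distance between two named points.

**Definition 1** (Expansion). *$P$ has expansion at most $\tau$ if $|B(p,2r)|\le\tau|B(p,r)|$ for all $p\in P$ and $r>0$.*

For a weighted subset $X$ with weights $\omega_X$, let $\mathsf{COST}(X,C)=\sum_x\omega_X(x)d(x,C)$. Points of $P$ have unit weight. Let $\mathsf{OPT}>0$ be the least value of $\mathsf{COST}(P,C)$ over $C\subseteq P$ with $|C|=k$. A *sample of size $s$* consists of $s$ independent uniform points of $P$, each of weight $n/s$.

**Definition 2** ($\epsilon$-coreset). *A weighted subset $X$ of $P$ is an $\epsilon$-coreset if $|\mathsf{COST}(X,C)-\mathsf{COST}(P,C)|\le\epsilon\,\mathsf{COST}(P,C)$ for all $C\subseteq P$ with $1\le|C|\le k$.*

**Streaming model.** Points arrive in adversarial order, and the expansion bound is promised for the whole input. Queries may involve only held points and the arriving point. A discarded point cannot be recovered, and the output must consist of held points. All other memory is free.

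**Known tools.** We use two published results.

**Fact 1** (Wei, 2016, Corollary 1). *Choosing $2k$ centers from $X$ by $D^1$-sampling gives expected cost at most $11$ times the optimal $k$-median cost of $X$.*

This takes $O(k|X|)$ queries and reveals all distances from $X$ to the chosen centers. Rational weights are handled by replication. Moving each optimal center to its nearest chosen center shows that the best $k$ chosen centers are also a constant approximation in expectation. Markov's inequality gives a procedure $\mathsf{Base}(X)$ that returns an $O(1)$-approximation for $X$ with probability at least $0.99$.

**Fact 2** (Gupta et al., 2003; Har-Peled and Mendel, 2006, Theorem 5.3). *Every $u$-point subset of $P$ has doubling dimension $O(\log\tau)$. A $\frac54$-spanner of it, and hence a metric $\tilde d$ on it with $d\le\tilde d\le\frac54d$, can be found with $\tau^{O(1)}u\log u$ expected queries.*

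## 3 Building a Hard Instance

This section describes the instances behind Theorems 1 and 3. The proofs are in Appendix A. All instances are assembled using the following rule.

**Lemma 1** (Gluing). *Let $X_1,\dots,X_l$ have expansion at most $\tau$ and diameter at most $u/2$. Let $\delta$ be a metric on $[l]$ with nonzero values in $\{1,2\}$, and put $X_i$ and $X_j$ at distance $u\delta(i,j)$. Write $N_i=\sum_{j:\delta(i,j)\le1}|X_j|$. If $N_i\le\tau|X_i|$ and $\sum_j|X_j|\le\tau N_i$ for all $i$, then the union is a metric space with expansion at most $\tau$.*

**1. Blobs.** A *blob* is a set of equally spaced points on a line, of diameter at most a tiny number $\xi$. It satisfies $|B(p,2r)|\le2|B(p,r)|+1$, so its expansion is at most $3$. If one point is deleted, its expansion is at most $4$, and we still call it a blob.

Each instance is a union of at least two and at most $k$ blobs. We choose $\xi$ last, so small that every gluing is valid and distinct blobs are more than $3\lambda n\xi$ apart.

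**Lemma 2.** *Every set of cost at most $\lambda\,\mathsf{OPT}$, and every $\frac12$-coreset, meets every blob.*

**2. Towers.** A *tower* of size $u$, length $\ell\le\lceil\log_\tau u\rceil$ and scale $\sigma$ consists of sets $V_0\supset\dots\supset V_\ell$ with $|V_i|=\lceil u/\tau^i\rceil$. Each difference $V_i\setminus V_{i+1}$ is a blob at distance $2^{-i}\sigma$ from $V_{i+1}$. The set $V_\ell$ is also a blob, called the *tip*.

Since $|V_i|/\tau\le|V_{i+1}|\le|V_i|/2$, Lemma 1 shows that a tower has expansion at most $\tau$. It has $\ell+1$ blobs. A tower is *full* if $\ell=\lceil\log_\tau u\rceil$, in which case its tip is a single point.

**3. Star trees.** Let $a$ be an integer with $2\le a\le\tau/2$. On the alphabet $\{0,1,\dots,a^2\}$, define a metric and a probability distribution by

$$\delta(0,i)=1,\quad\delta(i,j)=2,\quad\pi(0)=\frac1{a+1},\quad\pi(i)=\frac1{a^2+a}\qquad(i,j\ne0,\ i\ne j).$$

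The heavy letter $0$ allows about $\tau^2/4$ equidistant letters at expansion $\tau$. Extend $\pi$ as a product measure to the $M=(a^2+1)^L$ words of length $L$.

A *star tree* has a *cell* $X_w$ for each word $w$, with diameter at most $5^{-L}/2$ and expansion at most $\tau$. If $w$ and $w'$ first differ at position $i$, their cells are at distance $5^{-i}\delta(w_i,w'_i)$.

Suppose each cell has size within one percent of $n\pi(w)$. Then at every node of the tree, both ratios in Lemma 1 are at most $1.03(a+1)\le\tau$. So the star tree has expansion at most $\tau$.

**4. Parameters.** Let $\gamma=10^{-5}$. Given $x$ with $6/\gamma\le x\le n$, take the largest integer $a\le\tau/2$ with $a^2+a\le\gamma x$. Then take the largest $L$ with $(a^2+a)^L\le\gamma x$. For the cell sizes $(n_w)$, take a most likely vector of counts in $n$ independent draws from $\pi$.

**Lemma 3.** *These choices satisfy $M\le\gamma x$, $a^2L=\Omega(\Phi(x))$ and $|n_w-n\pi(w)|\le\gamma n\pi(w)$.*

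Call a name *touched* once it has been queried against another name in the same cell. The next lemma says that touching many points costs as much as locating each of them separately.

**Lemma 4.** *Name the points of this star tree uniformly at random. A deterministic algorithm making at most $na^2L/1000$ queries touches more than $0.4n$ names with probability at most $0.01$.*

Offline, we make every cell a full tower. This uses about $h$ centers per cell, so only about $k/h$ cells are affordable. In a stream, we can postpone building a single tower until its tip has gone by. The other cells then use two centers each, so the number of cells can be of order $k-h$.

## 4 Query-optimal $k$-median Clustering

This section presents the algorithms, with proofs in Appendix B. The main geometric fact is a converse to the tower construction: each center can account for only one factor $\tau$ in the growth of a ball.

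**Lemma 5** (Growth per center). *Let $A\subseteq P$ be nonempty, let $D>0$, and let $F=\{q:d(q,A)>D\}$. If $|A\cap B(p,R+D)|\le j$, then*
$$|B(p,R)|\le\tau^j\,|F\cup B(p,4D)|.$$
*In particular, if $|F|<n/\tau^{|A|}$, then every point is within $5D$ of $A$.*

Theorem 4 follows from this lemma. It lets us work with $O(N)$ points, where
$$N=\min\{n,\tau^{k-1}\}.$$

### 4.1 Many centers

We first need to search in a sample with an explicit dependence on $\tau$.

---
**Algorithm 1** $\mathsf{Locate}(x)$

**Input:** a sample $y_1,\dots,y_s$ and values $d\le\tilde d\le\frac54d$ on it.

1. Set $y=y_1$ and query $r=d(x,y)$.
2. For $t=2,\dots,s$: if $\tilde d(y,y_t)<\frac52r$, query $d(x,y_t)$, and replace $(y,r)$ by $(y_t,d(x,y_t))$ if this distance is smaller than $r$.
3. Return $(y,r)$.

---

**Lemma 6.** *For each fixed $x\in P$, Algorithm 1 finds a nearest sample point with $O(\tau^2(1+\log_\tau s))$ expected queries.*

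---
**Algorithm 2** Clustering with many centers

1. Draw a sample $S$ of size $s=\lceil\sqrt{nk}\rceil$. Apply Fact 2 to $S$ and locate every point of $P$.
2. Let $U$ be the $\min\{n,\lceil100kn/s\rceil\}$ points farthest from $S$. Move all other points to their nearest sample points, obtaining a weighted set on $S\cup U$.
3. Apply Fact 2 to $S\cup U$. Return the best set of at most $k$ centers in $S\cup U$ for this weighted set under $\tilde d$.

---

**Lemma 7.** *With probability at least $0.99$, Algorithm 2 returns a solution of cost at most $10\,\mathsf{OPT}$. It makes $O(n\tau^2(1+h))+\tau^{O(1)}\sqrt{nk}\log n$ expected queries.*

### 4.2 Few centers

Now suppose that $(k\tau)^{24}\le N$ and that $N$ exceeds a sufficiently large absolute constant $N_0$. A small sample may miss important points. By Lemma 5, however, such a point must be surrounded by $\Omega(\log_\tau N)$ centers computed from that sample. Hence $O(k/\log_\tau N)$ small balls cover all of these points. We need only test membership in those balls.

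---
**Algorithm 3** Clustering with few centers

All samples are drawn independently.

1. Let $T=P$ if $N=n$. Otherwise let $T$ be a sample of size $1500N$.
2. Draw a sample $S$ of size $s=\lceil N^{1/2}\rceil$. Let $A=\mathsf{Base}(S)$, padded to $k$ distinct points, and query all distances within $A$.
3. Draw a sample $S'$ of size $s'=\lceil N^{1/8}\rceil$, and compute $R(v)=d(v,S')$ for each $v\in A$. Let $j=\lfloor\frac18\log_\tau N\rfloor$. Call $v$ *crowded* if $|A\cap B(v,R(v))|>j$.
4. Scan the crowded centers in nonincreasing order of $R(v)$. Add $v$ to a set $H$ if $A\cap B(v,R(v))$ is disjoint from the corresponding sets of all earlier members of $H$. Define $Z=\bigcup_{v\in H}B(v,3R(v))$.
5. Determine $T\cap Z$. If $|H|\le\tau^2$, query all pairs in $T\times H$. Otherwise, draw a sample $Y$ of size $|H|\tau^3$ and query all distances within $Y\cup H$. For each $x\in T$, compute $(y,r)=\mathsf{Locate}(x)$ in $Y$, and query $d(x,v)$ only for those $v\in H$ with $d(y,v)\le3R(v)+r$.
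6. Return $\mathsf{Base}$ of the union of $S$ and $T\cap Z$, with their weights added.

---

Step 4 is the greedy selection from Vitali's covering lemma.

**Lemma 8.** *Suppose $(k\tau)^{24}\le N$ and $N\ge N_0$. With probability at least $2/3$, Algorithm 3 makes $O(Q)$ queries and returns a solution of cost $O(\mathsf{OPT})$.*

## 5 Conclusion

For every fixed $\tau\ge4$ and all $2\le k\le n/10$, we have determined the offline query complexity of constant-factor $k$-median under expansion $\tau$. It is independent of $n$ up to $k\approx\log_\tau n$, and is $\Theta(n\log(2+k/\log n))$ beyond that point. For fixed $\tau$, the same threshold separates the range in which the streaming bound of Ullah et al. can be improved polynomially from the range in which it cannot be improved. We leave open the exact dependence on $\tau$ in one pass, and offline when $k>\tau^2$ and $n<\tau^{c_0}k$.

## A Building a hard instance

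By Yao's principle, it suffices to consider deterministic algorithms on random inputs. We may assume that they obey their query and memory limits on every sequence of answers.

**Random names.** We generate a uniform naming of a star tree as follows. Assign words to names uniformly, subject to the cell sizes. Independently, shuffle the points of each cell into a *deck*. A name draws the top card of its cell's deck when it is first touched. When the algorithm stops, output names without a card draw next, followed by all remaining names. Ties are broken by name.

Answers involving an untouched name do not depend on its card, so this process is well defined. For fixed words, the final naming determines the run and hence the order of every deck. The map from deck orders to namings is therefore a bijection, and the naming is uniform.

**Proof of Theorem 1.** Suppose the algorithm makes at most $q$ queries and outputs at most $K$ points.

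First take a randomly named tower of size $n$ and length $\min\{k-1,\lceil h\rceil\}$, and let its tip have $u$ points. The algorithm mentions at most $2q+K$ names. Each newly mentioned name is uniform among the remaining points, so the output meets the tip with probability at most $(2q+K)u/n$. By Lemma 2,
$$(2q+K)u/n\ge2/3.$$

If $\tau^{k-1}<n$ and $K=k$, then $Ku/n\le k/4^{k-1}+k/n\le0.6$ and $u/n\le2/\tau^{k-1}$. Hence $q\ge\tau^{k-1}/60$. If $\tau^{k-1}\ge n$ and $K\le n/10$, then $u=1$ and $q\ge n/4$. This proves the theorem when $m<6/\gamma$.

Now let $m\ge6/\gamma$, so that $k\ge1+h$. Use the star tree with $x=m$, making each cell a full tower of scale $5^{-L}/2$. The number of blobs is at most
$$M(2+h)\le2\gamma m(1+h)=2\gamma(1+h+k)\le k.$$

Let $J_w$ be the position of the tip in the deck of cell $w$. These variables are independent, and $J_w$ is uniform on $[n_w]$. Their sum is symmetric about $(n+M)/2$, so $\Pr[\sum_wJ_w\le n/2]\le1/2$.

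A successful output contains every tip. In that case the touched names and output names together have drawn at least $\sum_wJ_w$ cards. If $q\le na^2L/1000$ and $K\le n/10$, Lemma 4 shows that they draw at most $n/2$ cards, except with probability $0.01$. The success probability is then at most $0.51$. Thus $q=\Omega(na^2L)=\Omega(n\Phi(m))$. ∎

**Proof of Theorem 3.** Since $k-1\ge h$, Theorem 1 gives $\Omega(n)$. This suffices if $k'<6/\gamma$.

Otherwise choose $a$ and $L$ using $x=k'$. The stream has $n'=\lceil n/2\rceil$ *early* points followed by $n''=\lfloor n/2\rfloor$ *late* points. Choose cell sizes $(n'_w)$ and $(n''_w)$ for the two halves as in Section 3. This is valid because $k'\le n''$.

Define the *null prefix* to be the randomly named star tree on the early points, with each cell a blob. Points arrive in order of name. Let $z$ be an independent uniformly random early name.

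In the actual input, each cell has two parts at distance $5^{-L}/2$: its early blob and a blob of its late points. The cell of $z$ is the one exception. There we delete $z$ from the early blob, and the second part is a full tower of scale $5^{-L}/4$. This tower consists of the cell's late points and $z$, with $z$ as its tip.

By Lemma 3, each part holds at least a third of its cell, and cell $w$ has size within one percent of $n\pi(w)$. So the input has expansion at most $\tau$. It has at most $2M+\lceil h\rceil\le k$ blobs. By Lemma 2, the output must contain $z$.

Among early points, the actual input differs from the null prefix only in distances between $z$ and its cellmates. Suppose that $z$ is untouched in the run on the null prefix. Then the actual run is identical to it until the late points begin. If $z$ is also not held at the end of the null run, it cannot be output.

With at most $n'a^2L/1000$ queries, Lemma 4 therefore bounds the success probability by
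$$0.01+0.4+\frac{n/10}{n'}\le0.61.$$
Hence $\Omega(na^2L)=\Omega(n\Phi(k'))$ queries are necessary. ∎

**Proof of Lemma 4.** Fix the decks. Let the names receive *independent* words from $\pi$, and halt the run if a deck is exhausted. Conditioned on the event $\mathcal C$ that the counts equal $(n_w)$, this is the original experiment. There are at most $\binom{n+M}{M}$ count vectors, and ours is a most likely one. Since $M\le\gamma n$,
$$\Pr[\mathcal C]\ge\big(e(1+1/\gamma)\big)^{-\gamma n}\ge e^{-n/2000}.$$

We now work with independent words. Each letter is zero with probability at most $1/3$. By Hoeffding's inequality, more than $0.36nL$ letters are zero with probability at most $e^{-n/1000}$. Condition on the positions of the zeros. The other letters are independent and uniform on $b=a^2\ge4$ values, and are initially *hidden*.

Answer a query by scanning its two words until they differ. If one of the two current letters is zero, or both have been revealed, the comparison is already known. Otherwise perform an equality *test*, and reveal both letters if the test succeeds.

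Each query causes at most one failed test. If the words differ, the answer is determined by the position of the difference and the zeros. If they agree, all their nonzero letters are now revealed, and the decks determine the answer. Thus the run is determined by the test outcomes and the revealed values.

Put $g=\lceil nL/50\rceil$, so the number of queries is $q\le gb/20$. If $g$ tests succeed, the outcomes up to the $g$th success form one of at most $\binom{q+g}{g}$ patterns of successes and failures.

Fix such a pattern, and simulate the run as follows. At a prescribed failure, report failure without inspecting any letter. At a prescribed success, inspect both letters and abort if they differ. At each prescribed success, at least one of the two letters has never been inspected, so the simulation survives with probability $1/b$. Whenever the real run has this pattern, the simulation survives all $g$ checks. The pattern therefore has probability at most $b^{-g}$, and
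$$\Pr[\text{at least $g$ successes}]\le\binom{q+g}{g}b^{-g}\le\Big(e\Big(\frac1{20}+\frac14\Big)\Big)^g\le e^{-n/1000}.$$

Outside these two bad events, at most $0.36nL+2(g-1)\le0.4nL$ letters are zero or revealed. All $L$ letters of a touched name are of this kind, so at most $0.4n$ names are touched. Conditioning on $\mathcal C$ raises the failure probability to at most $2e^{-n/2000}$. This is below $0.01$, since $n\ge6/\gamma$. ∎

## B Query-optimal $k$-median clustering

Fix optimal centers $O=\{o_1,\dots,o_k\}$ with clusters $P_1,\dots,P_k$. For any weighted set $X$ and nonempty $C$, the triangle inequality gives
$$\big|\mathsf{COST}(X\cap P_i,C)-\omega_X(P_i)\,d(o_i,C)\big|\le\mathsf{COST}(X\cap P_i,O).\tag{1}$$

If a set receives $t$ draws of a sample in expectation, Chebyshev's inequality shows that its count differs from $t$ by more than $t/2$ with probability at most $4/t$.

We also need two facts about $Q$. If $\tau^{k-1}\le n$, then $Q=N$. Otherwise, let $t=k-1-h>0$. Then $m\le2+t\le2\tau^t$, so $nm\le2\tau^{k-1}$ and $Q\ge n\Phi(m)/2$.

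**Proof of Theorem 2.** If $(k\tau)^{24}\le N$ and $N\ge N_0$, use Lemma 8. Assume from now on that this condition fails.

If $\tau^{k-1}\le n$, then $\tau^{k-1}<\max\{N_0,(k\tau)^{24}\}$, which forces $k=O(1)$. Run $\mathsf{Base}$ on the sample of Theorem 4(a). This takes $O(N)=O(Q)$ queries.

Otherwise $N=n$. If $n<N_0$, query all distances. In the remaining cases, $n<(k\tau)^{24}$.

- If $k\le\tau^2$, then $h<72$ and $\Phi(m)=\Omega(k)$. So $\mathsf{Base}(P)$ uses $O(Q)$ queries.
- If $k>\tau^2$, let $t=\log_\tau k>2$. Then $1+h\le37t$ and $m\ge\tau^t/(37t)$. It follows that $m=\Omega(\tau^2t)$ and $1+\log_\tau m=\Omega(t)$. Hence $Q=\Omega(n\tau^2(1+h))$, and we use Algorithm 2.

In the last case, the second term in Lemma 7 is $O(n\log n)=O(Q)$ when $n\ge\tau^{c_0}k$, for a suitable $c_0$. It is always at most $\tau^{O(1)}Q$. Stopping at $100$ times the expected query bound adds at most $0.01$ to the failure probability. ∎

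**Proof of Theorem 4.** (a) Order the clusters by nonincreasing size. Let $t\ge1$ be the least index such that $W=\bigcup_{i>t}P_i$ has size at most $n/(2\tau^t)$. For $i\le t$, minimality gives $\sum_{l\ge i}|P_l|>n/(2\tau^{i-1})$. Consequently
$$|P_i|>\frac{n}{2\tau^{i-1}(k-i+1)}\quad(i\le t),\qquad |P_t|\ge|W|.$$

By Chebyshev's inequality, $\omega_T(P_i)\ge|P_i|/2$ for all $i\le t$, except with probability at most $\frac4{750}\sum_{l\ge0}(l+1)4^{-l}<0.01$. By Markov's inequality, $\mathsf{COST}(T,O)\le100\,\mathsf{OPT}$ except with probability $0.01$. Assume both events hold.

Apply Lemma 5 with $A=\{o_1,\dots,o_t\}$ and $D=2\tau^t\mathsf{OPT}/n$. Fewer than $\mathsf{OPT}/D$ points outside $W$ lie in $F$, so $|F|<n/\tau^t$. Thus every point of $W$ is within $5D$ of $A$, and $5D|W|\le5\,\mathsf{OPT}$. Using $|W|\le|P_t|$ and then (1), we obtain
$$\mathsf{COST}(P,C)\le6\,\mathsf{OPT}+2\sum_{i\le t}|P_i|\,d(o_i,C)\le6\,\mathsf{OPT}+4\big(\mathsf{COST}(T,O)+\mathsf{COST}(T,C)\big).$$

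(b) Fix $C$ with $1\le|C|\le k$, and put $D=\tau^k\mathsf{COST}(P,C)/n$. Fewer than $n/\tau^k$ points are farther than $D$ from $C$. By Lemma 5, for uniform $x$ the variable $d(x,C)/(5D)$ lies in $[0,1]$. Its mean is $1/(5\tau^k)$. By the Chernoff bound, a sample of size $s$ has relative error above $\epsilon$ with probability at most $2\exp(-\epsilon^2s/(15\tau^k))$. A union bound over at most $n^k$ sets completes the proof. ∎

**Proof of Lemma 5.** Let $G=F\cup B(p,4D)$. Let $r_1\le\dots\le r_l$ be the distances from $p$ to those centers $v\in A$ with $3D<d(p,v)\le R+D$. Then $l\le j$. Each point of $B(p,R)\setminus G$ is within $D$ of such a center, so it lies in one of the shells $E_i=\{q:|d(p,q)-r_i|\le D\}$. Define
$$G_i=(G\cup E_1\cup\dots\cup E_i)\cap B(p,R).$$

A point at distance less than $r_i-D$ from $p$ lies in $B(p,R)$ and in none of $E_i,\dots,E_l$. It therefore lies in $G_{i-1}$. Since $r_i>3D$, this shows that $B(p,(r_i+D)/2)\subseteq G_{i-1}$. Hence
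$$|G_i|-|G_{i-1}|\le|B(p,r_i+D)|-|B(p,(r_i+D)/2)|\le(\tau-1)|G_{i-1}|.$$
Thus $|B(p,R)|=|G_l|\le\tau^j|G|$.

For the last assertion, suppose $d(p,A)>5D$. Then $B(p,4D)\subseteq F$. Taking $R$ to be the diameter of $P$ gives $n\le\tau^{|A|}|F|$. ∎

**Proof of Lemma 6.** If $d(x,y_t)<r$, then $d(y,y_t)<2r$, so $y_t$ is queried. This proves correctness. Conversely, $y_t$ is queried only if $d(x,y_t)<\frac72r$.

For $i\in\mathbb Z$, define
$$\rho_i=(8/7)^i,\qquad\nu_i=|B(x,\rho_i)|/n,\qquad g_i=|B(x,4\rho_i)|/|B(x,\rho_i)|\le\tau^2.$$
Phase $i$ consists of the steps that begin with $r\in(\rho_i,\rho_{i+1}]$. No queries are made once $r=0$.

In phase $i$, only points of $B(x,4\rho_i)$ are queried, and the first point of $B(x,\rho_i)$ ends the phase. Given that the phase starts, it therefore has at most $g_i$ expected queries. It starts only if the first draw in $B(x,\rho_{i+1})$ is outside $B(x,\rho_i)$, which has probability at most $1-1/g_i$. By concavity of the logarithm, its expected contribution is at most
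$$g_i-1\le\frac{\tau^2}{2\ln\tau}\ln g_i.$$

Since $(8/7)^{11}>4$, we have $g_i\le\nu_{i+11}/\nu_i$. Over the phases with $\nu_i\ge1/(s\tau^2)$, the sum of $\ln g_i$ thus telescopes to at most $11\ln(s\tau^2)$. In all other phases, each step makes a query with probability less than $1/s$. The expected total is at most $2+\frac{11}2\tau^2\log_\tau(s\tau^2)$. ∎

**Proof of Lemma 7.** Order each $P_i$ by distance from $o_i$. Call a point *exceptional* if neither it nor an earlier point of its cluster is sampled. The expected number of exceptional points is at most $k\sum_{l\ge1}e^{-ls/n}\le kn/s$. Every other point satisfies $d(x,S)\le2d(x,O)$.

With probability at least $0.99$, there are at most $|U|$ exceptional points. The total movement in Step 2 is then at most $2\,\mathsf{OPT}$, so $O$ costs at most $3\,\mathsf{OPT}$ on the moved set. Restricting centers to $S\cup U$ loses a factor $2$, and using $\tilde d$ loses a factor $5/4$. Undoing the movement gives cost at most $9.5\,\mathsf{OPT}$. The query bound follows from Lemma 6, Fact 2 and $|S\cup U|=O(\sqrt{nk})$. ∎

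**Proof of Lemma 8.** We first control the radii, then count queries, and finally bound the cost.

*Radii.* Fix $A$ and $v\in A$. For any $t>0$, fewer than $t$ points $y$ satisfy $|B(v,d(v,y))|<t$. Also, the expected number of points strictly closer to $v$ than $R(v)$ is at most $\sum_{l\ge1}e^{-ls'/n}\le n/s'$. By a union bound and Markov's inequality, with probability at least $0.98$,
$$|B(v,R(v))|\ge\frac n{100ks'}\ \ \text{for all }v\in A,\qquad\sum_{v\in A}|\{q:d(v,q)<R(v)\}|\le\frac{100kn}{s'}.\tag{2}$$

Assume (2). Since $N\ge N_0$, its first bound exceeds $1$, so every $R(v)$ is positive. Three doublings from radius $\frac34R(v)$, together with $k^2\tau^3\le N^{1/8}$, give
$$|Z|\le\sum_{v\in A}|B(v,6R(v))|\le\frac{100k\tau^3n}{s'}\le\frac{100n}k.\tag{3}$$

*Queries.* Steps 2 and 3 use $O(N)$ queries, and Step 4 uses none. By (3) and the independence of $T$, Step 6 uses $O(N)$ expected queries.

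The disjointness in Step 4 gives $|H|\le k/(j+1)\le8k/\log_\tau N$. This is $O(1)$ if $N=\tau^{k-1}$, and $O(m)$ if $N=n$. It remains to show that Step 5 uses $O(N\Phi(1+|H|))$ expected queries. This is immediate when $|H|\le\tau^2$.

Suppose $|H|>\tau^2$. There are $O(k^2\tau^6)=O(N)$ distances within $Y\cup H$. By Lemma 6, each location costs $O(\tau^2(1+\log_\tau|H|))=O(\Phi(|H|))$ expected queries. By the triangle inequality, the final test skips no pair with $x\in B(v,3R(v))$, so $T\cap Z$ is computed correctly.

A pair $(x,v)$ that passes the test satisfies $d(x,v)\le3R(v)+2r$. Hence either $d(x,v)\le6R(v)$, or $B(x,d(x,v)/4)$ contains no point of $Y$. By (3), at most $100n/k$ pairs in $P\times H$ are of the first kind. If $x$ is the $l$th closest point to $v$, then
$$l\le|B(x,2d(x,v))|\le\tau^3|B(x,d(x,v)/4)|.$$
So the pair is of the second kind with probability at most $e^{-l|H|/n}$. Summing over $l$ and $v$ gives at most $n$ such pairs in expectation. The final tests therefore use $O(|T|)=O(N)$ expected queries. By Markov's inequality, the whole algorithm uses $O(Q)$ queries except with probability $0.01$.

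*Cost.* Call $P_i$ *large* if $|P_i|\ge800kn/s$. Let $W$ be the union of the other clusters, so that
$$|W|\le\mu:=800k^2n/s.$$
By Chebyshev's and Markov's inequalities, Fact 1 and Theorem 4, the following all hold except with probability $0.1$:

- Every large cluster has weight between $|P_i|/2$ and $3|P_i|/2$ in both $S$ and $T$.
- $\mathsf{COST}(S,O)$ and $\mathsf{COST}(T,O)$ are at most $100\,\mathsf{OPT}$, and $\omega_T(W)\le100\mu$.
- Both calls to $\mathsf{Base}$ succeed.
- If $N<n$, the conclusion of Theorem 4(a) holds for $T$.

Let $C$ be the output. Then $\mathsf{COST}(S,A)$, $\mathsf{COST}(S,C)$ and $\mathsf{COST}(T\cap Z,C)$ are $O(\mathsf{OPT})$. Applying (1) to the large clusters gives
$$\mathsf{COST}(P\setminus W,A),\quad\mathsf{COST}(P\setminus W,C),\quad\mathsf{COST}(T\setminus W,C)\ =\ O(\mathsf{OPT}).\tag{4}$$

Put $D=(\mathsf{OPT}+\mathsf{COST}(P\setminus W,A))/\mu$. The set $F$ of points farther than $D$ from $A$ has size at most $2\mu$. We claim that
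$$|B(p,4D)|<2\mu\quad\Longrightarrow\quad p\in Z.\tag{5}$$

Suppose $|B(p,4D)|<2\mu$. Let $\rho$ be the least radius with $|A\cap B(p,\rho)|>j$. It exists and is positive, because $3\le j\le k-1$. If $\rho\le2D$, then $B(p,\rho/2)\subseteq B(p,4D)$. Otherwise $\rho/2+D<\rho$, and Lemma 5 applies with $R=\rho/2$. In both cases $|B(p,\rho/2)|\le4\mu\tau^j$, so
$$|B(p,4\rho)|\le4\mu\tau^{j+3}<\frac n{100ks'}.$$
The last inequality holds because the ratio of its two sides is
$$320000\,(k\tau)^3\tau^js'/s\le640000\,N^{-1/8}<1.$$

Choose $v\in A\cap B(p,\rho)$. Since $B(v,2\rho)\subseteq B(p,4\rho)$, (2) implies $R(v)>2\rho$. Thus $B(v,R(v))$ contains $B(p,\rho)$, and $v$ is crowded. By Step 4, there is $v'\in H$, possibly $v$ itself, with $R(v')\ge R(v)$ and $B(v',R(v'))\cap B(v,R(v))\ne\emptyset$. Then $d(p,v')\le2R(v)+R(v')\le3R(v')$. This proves (5).

For $p\notin Z$, the ball $B(p,4D)$ therefore contains at least $\mu$ points outside $W$. Averaging over them and using (4),
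$$d(p,C)\le4D+\mathsf{COST}(P\setminus W,C)/\mu=O(\mathsf{OPT}/\mu).$$
Since $\omega_T(W)\le100\mu$, the points of $(T\cap W)\setminus Z$ cost $O(\mathsf{OPT})$ in total. The rest of $T$ lies in $T\cap Z$ or $T\setminus W$, whose costs we have already bounded. Hence $\mathsf{COST}(T,C)=O(\mathsf{OPT})$. Either $T=P$ or Theorem 4(a) applies, so $\mathsf{COST}(P,C)=O(\mathsf{OPT})$. The total failure probability is at most $0.13$. ∎

## C Auxiliary results

**Proof of Lemma 1.** Consider three points. If they lie in one part or in three different parts, the triangle inequality is inherited. If exactly two share a part, their distances to the third are equal and at least $u$, so it again holds.

Now let $p\in X_i$. If $r<u/2$, both $B(p,r)$ and $B(p,2r)$ lie in $X_i$. If $u/2\le r<u$, their sizes are $|X_i|$ and $N_i$. If $r\ge u$, the smaller ball has at least $N_i$ points. In each case the ratio is at most $\tau$. ∎

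**Proof of Lemma 2.** Let $C$ contain one point from each blob. Then $\mathsf{OPT}\le\mathsf{COST}(P,C)\le n\xi$. Any set that misses a blob costs more than $3\lambda n\xi$, which proves the first claim.

Suppose a $\frac12$-coreset misses a blob, and delete that blob's center from $C$ to obtain $C'$. The coreset assigns equal costs to $C$ and $C'$. Hence $\mathsf{COST}(P,C')\le3\,\mathsf{COST}(P,C)\le3n\xi$, a contradiction. ∎

**Proof of Lemma 3.** We have $a\ge2$, $L\ge1$ and $M\le(a^2+a)^L\le\gamma x$. If $a<\lfloor\tau/2\rfloor$, maximality gives $a^2=\Omega(x)$. Otherwise $a\ge\tau/3$ and $L\ge\max\{1,\lfloor\frac12\log_\tau(\gamma x)\rfloor\}=\Omega(1+\log_\tau x)$. In both cases $a^2L=\Omega(\Phi(x))$.

For the cell sizes we use the classical bounds on a multinomial mode. Moving one draw from word $v$ to word $w$ cannot increase the probability of the count vector, so $\pi(w)n_v\le\pi(v)(n_w+1)$. Summing over $v$ gives $n_w\ge n\pi(w)-1$. Summing over $w$ gives $n_v\le(n+M)\pi(v)$. The claim follows because $n\pi(w)\ge1/\gamma$ and $M\le\gamma n$. ∎
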